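# Singular Value Decay Replaces Dimension in the Generalization Bound for Adversarially Robust Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial robustness constrains the generalization error (GE) of a neural network (NN). Wen, Li and Jia (2020) express this through a bound whose complexity term is the covering number $(C_{\mathcal X}/\epsilon)^k$ of a $k$-dimensional data manifold. Their bound therefore needs exponentially many examples in $k$. We show that, for every $p\ge2$, the covering number can be replaced by a term of order $\rho^{-p}$, where $\rho$ is the spectrally normalized margin. The coefficient is polynomial in the depth and in an effective rank of the weight matrices, and polylogarithmic in the sample size $m$. It involves neither $k$, the input dimension, nor the widths. The exponent $p$ is optimal. In particular, if the singular values of each layer decay like $j^{-a}$ with $0<a\le1/2$, the worst-case GE is $m^{-a+o(1)}$ at every depth $m^{o(1)}$. In this range of $a$, Frobenius norms and stable ranks can diverge with the width.

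## 1 Introduction

A common defence against adversarial examples is to require that a NN keep its prediction on an $\epsilon$-ball around each example. Wen et al. (2020) study how this adversarial robustness (AR) regularizes NNs with ReLU and max pooling. Their Theorem 3.1 bounds the GE of the ramp loss $l_\gamma$, with probability $1-\eta$, by

$$
\max\Big\{0,1-\frac{u_{\min}}{\gamma}\Big\}+\sqrt{\frac{2\log(2)\,(C_{\mathcal X}/\epsilon)^k+2\log(1/\eta)}{m}},\tag{1}
$$

where $u_{\min}$ is a lower bound on the margins near the training examples.

The second term of (1) is the obstacle to using it. Kawaguchi et al. (2022) and Than et al. (2024) replace the covering number by the number of occupied cells, but that number is $m$ once the training inputs are more than $\epsilon$ apart. Norm-based bounds avoid coverings of the data. Those that are free of the width rely on Frobenius or similar norms (Golowich et al., 2018). Such norms are not controlled when singular values decay slowly, and trained weight matrices often have power-law spectra (Martin and Mahoney, 2021).

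**Key results.** We replace the covering number in (1) by the smaller of it and

$$
r_p^2\,L\,\big(O(L/\rho)\big)^p\log^2(2m),
$$

written here for ReLU networks and inputs of norm at most one. The depth is $L$, and $r_p$ counts the singular values that must be removed from a layer before the rest are small in an $\ell_p$-type norm. The bound holds for all $p\ge2$ at once. The price is an adjustable factor $1-\theta$ on the margin in the first term. We also prove lower bounds with the same power of $\rho$.

**Implications.** Any power-law decay of singular values removes the curse of dimensionality from (1). A flat spectrum gives no such gain. The reduced spread of singular values that Wen et al. observe under adversarial training therefore does not, by itself, improve this guarantee.

### 1.1 Depth does not compound the cost of slow spectral decay

This section explains informally why the exponent is $p$ at every depth. Suppose each layer has singular values about $j^{-1/p}$, with $p>2$.

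*Truncating each layer separately is wasteful.* Discarding the singular values below $\rho$ leaves a squared Frobenius norm of order $\rho^{2-p}$. The Frobenius bound of Golowich et al. then asks for $\rho^{-2-(L-1)(p-2)}$ examples. This equals $\rho^{-p}$ only when there is one hidden layer.

*A weak direction needs only a rough version of its input.* A block with singular values near $\sigma$ tolerates an input error of $\rho/\sigma$. We feed each block its own approximation of the preceding layers. The saving from the rougher approximation cancels the cost of the block's rank.

*The strong directions are few.* Their values on the sample can be quantized layer by layer. Their costs then add over the layers instead of multiplying.

### 1.2 Outline and contributions

**Outline.** Section 2 gives the definitions. Section 3 states the upper bounds, and Section 4 examines their sharpness. Appendix A discusses related works, and Appendices B and C contain the proofs.

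**Contributions.**

- We prove a GE bound that contains (1) and has a dimension-free, width-free alternative for its second term (Theorem 3.1).
- Without any robustness assumption, we obtain the rate $m^{-1/p}$ for $p>2$, with no logarithmic factor and a polynomial dependence on depth (Theorem 3.2).
- We prove matching lower bounds, which determine the rate for power-law spectra (Theorem 4.1 and Corollary 3.1).

## 2 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ lies in the Euclidean ball of radius $B$ about the origin and $\mathcal Y=\{1,\dots,|\mathcal Y|\}$ has at least two labels. The sample $S_m=\{(x_i,y_i)\}_{i\le m}$ is drawn i.i.d. from $\mu$, and $\hat\mu$ is its empirical measure. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for absolute constants that may change from line to line.

As in Wen et al., a NN of depth $L\ge2$ has no biases:

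$$
I_0=x,\qquad I_l=g(W_lI_{l-1})\quad(1\le l<L),\qquad Tx=W_LI_{L-1}.
$$

The widths are arbitrary. The nonlinearity $g$, which may differ between layers, takes maxima over disjoint windows of coordinates. Each window has at most $P\ge2$ entries, one of which may be the constant $0$. This covers ReLU ($P=2$), non-overlapping max pooling, and their composition. Such a map is positively homogeneous and 1-Lipschitz.

The margin operator is $\mathcal M(s,y)=s_y-\max_{y'\ne y}s_{y'}$. The ramp loss of an example is $\min\{1,\max\{0,1-\mathcal M(Tx,y)/\gamma\}\}$. With $R$ and $R_m$ its means under $\mu$ and $\hat\mu$, we set $\mathrm{GE}(l_\gamma\circ T)=|R-R_m|$.

**Definition 1 (Covering number).** $\mathcal N_\epsilon$ is the least number of cells in a measurable partition of $\mathcal Z$ in which each cell has one label and input diameter at most $\epsilon$. On the manifolds of Wen et al., it has the form $(C_{\mathcal X}/\epsilon)^k$.

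**Definition 2 ($(\epsilon,u)$-robustness).** Let $u>0$. A NN $T$ is $(\epsilon,u)$-robust on $S_m$ if, for each $i$, the margin $\mathcal M(Tx,y_i)$ is either at least $u$ throughout $\{x\in\mathcal X:\|x-x_i\|\le\epsilon\}$ or at most $-u$ throughout it. Training errors are allowed.

**Definition 3 (Spectral complexity).** With $w_y$ the rows of $W_L$,

$$
\Lambda(T)=\max_{y\ne y'}\|w_y-w_{y'}\|\prod_{l<L}\|W_l\|.
$$

**Definition 4 ($p$-rank).** For a matrix $E$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, its Lorentz norm is

$$
\|E\|_{p,1}=\sum_{j\ge1}(\sigma_j-\sigma_{j+1})\,j^{1/p}=\int_0^\infty\#\{j:\sigma_j>t\}^{1/p}\,dt.
$$

Let $W^{>r}$ be $W$ with the $r$ leading terms of its singular value decomposition (SVD) removed. Define

$$
\operatorname{rank}_p(W)=\min\Big\{r\ge1:\|W^{>r}\|_{p,1}\le\frac{\|W\|}{8P}\Big\},\qquad
r_p(T)=\max\Big\{|\mathcal Y|,\ \max_{l<L}\operatorname{rank}_p(W_l)\Big\}.
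$$

The $p$-rank of a nonzero matrix is scale invariant, nonincreasing in $p$, and at most the rank.

It can be much smaller than the rank. Suppose $\sigma_j(W)\le(s/j)^a\|W\|$ for all $j$, and $p>1/a$. For $\|W\|=1$, the integral formula gives

$$
\|W^{>r}\|_{p,1}\le\int_0^{(s/r)^a}(s\,t^{-1/a})^{1/p}\,dt=\frac{ap}{ap-1}\,s^a\,r^{1/p-a}.
$$

Hence, whatever the size of $W$,

$$
\operatorname{rank}_p(W)\le\Big\lceil\Big(\frac{8P\,ap\,s^a}{ap-1}\Big)^{p/(ap-1)}\Big\rceil.\tag{2}
$$

## 3 Generalization bounds from the decay of singular values

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Fix $L$, $P$, $\epsilon>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, for every NN $T$ of depth $L$, every $u$ such that $T$ is $(\epsilon,u)$-robust on $S_m$, and all $\gamma>0$, $p\ge2$ and $\theta\in[0,1)$,*

$$
\mathrm{GE}(l_\gamma\circ T)\le\max\Big\{0,1-\frac{(1-\theta)u}{\gamma}\Big\}+\sqrt{\frac{2\min\{\mathcal N_\epsilon\log2,\ K_p\}+2\log(1/\eta)}{m}},\tag{3}
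$$

*where*

$$
K_p=P^2\,r_p(T)^2\,L\,\Big(\frac{C_0LB\,\Lambda(T)}{\theta u}\Big)^p\log^2(2m),
$$

*and $K_p=\infty$ when $\theta=0$.*

The proof is in Appendix B. Taking $\theta=0$ recovers (1). Taking $\theta=1/2$ and $\gamma\le u/2$ removes the first term. The required sample size is then polynomial in $\Lambda(T)/u$, with a degree that does not depend on $k$. The bound with $K_p$ uses the margins only at the training points themselves.

The number $u$ must be a true lower bound on the margins. Wen et al. propose the formula

$$
u_{\min}=\min_{y\ne y'}\|w_y-w_{y'}\|\prod_{l<L}\sigma_{\min}(W_l)\,v_{\min},
$$

where $v_{\min}$ is a distance to the decision boundary. The pointwise inequality behind this formula fails for ReLU. Take $W_1$ the $2\times2$ identity, $W_2=\operatorname{diag}(\delta,1)$ with $0<\delta<1$, and $x=(1,-1)$ with label 1. The nearest boundary point is $(0,-1)$, at distance 1, and the margin decreases monotonically on the way there. The formula gives $\sqrt{1+\delta^2}$, while the margin is $\delta$. We therefore read (1) with a valid margin bound, and use neither this formula nor their monotony assumption.

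When the margins are not bounded away from zero, the following bound applies.

**Theorem 3.2.** *Fix $L$, $P$, $p>2$, an integer $r\ge|\mathcal Y|$, $\rho>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every NN $T$ of depth $L$ with $r_p(T)\le r$ and every positive $\gamma\ge\rho\Lambda(T)$ satisfy*

$$
\mathrm{GE}(l_\gamma\circ T)\le\frac{Cp}{p-2}\cdot\frac{LB}{\rho}\Big(\frac{P^2r^2L}{m}\Big)^{1/p}+\sqrt{\frac{\log(2/\eta)}{2m}}.
$$

**Corollary 3.1.** *Fix $0<a\le1/2$, $s\ge2$, $\rho>0$ and $P$. Let $B=1$, $|\mathcal Y|=2$ and $2\le L\le m^{o(1)}$. Consider all pairs $(T,\gamma)$ with $T$ of depth $L$, $\gamma\ge\rho\Lambda(T)$, and $\sigma_j(W_l)\le(s/j)^a\|W_l\|$ for all $j$ and $l<L$. Then*

$$
\sup_\mu\ \mathbb E\sup_{T,\gamma}\mathrm{GE}(l_\gamma\circ T)=m^{-a+o(1)},
$$

*where $\mu$ ranges over distributions in all input dimensions.*

Thus the worst-case GE on $m$ examples decays like the bound on the $m$-th singular value.

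All three upper bounds come from one covering estimate. For a scalar or vector function $\phi$ on a sample $S$ of size $m$, write $\|\phi\|_S^2=\frac1m\sum_i\|\phi(i)\|^2$. Let $N(\mathcal F,\alpha)$ be the $\alpha$-covering number of $\mathcal F$ in this norm.

**Lemma 3.1.** *Let $p\ge2$, and let $r\ge|\mathcal Y|$ be an integer. Let $\mathcal G_{p,r}$ consist of the functions $(x,y)\mapsto\mathcal M(Tx,y)$ with $T$ of depth $L$, $\Lambda(T)\le1$ and $r_p(T)\le r$. On every sample and for every $\alpha>0$,*

$$
\log N(\mathcal G_{p,r},\alpha)\le CP^2r^2L\,(12LB/\alpha)^p.
$$

## 4 Studies on the sharpness of the bounds

### 4.1 The exponent $p$ cannot be lowered

**Theorem 4.1.** *Consider ReLU networks of any depth $L\ge2$, with two classes and $B=1$. Let $p\ge2$.*

*(i) Let $\epsilon\le1/6$ and $0<\rho\le1/96$, and let $N\le(96\rho)^{-p}$ be a positive integer. There are a distribution with $\mathcal N_\epsilon=2N$ and a training rule whose output always has $r_p(T)=2$ and is $(\epsilon,u)$-robust with $u=\rho\Lambda(T)$, such that for all $\gamma\le u$,*

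$$
\mathbb E\,\mathrm{GE}(l_\gamma\circ T)\ge\tfrac14\min\{1,\sqrt{N/m}\}.
$$

*(ii) For every $m$ and $\rho>0$, there are a distribution and a training rule with $r_p(T)=2$ such that, for $\gamma=\rho\Lambda(T)$,*

$$
\mathbb E\,\mathrm{GE}(l_\gamma\circ T)\ge\tfrac14\min\{1,\ m^{-1/p}/(46\rho)\}.
$$

The proof is in Appendix C. Fix $p$, $L$, $P$, $r$ and $\theta>0$. By (i), the joint dependence of (3) on $\mathcal N_\epsilon$, the normalized margin and $m$ is optimal up to the logarithm in $K_p$. By (ii), Theorem 3.2 is optimal in $\rho$ and $m$ up to a constant.

The networks in (i) have AR radius $1/6$ however large $N$ is. So the AR radius cannot take the place of the normalized margin in $K_p$.

### 4.2 A gap remains when the covering bound holds at every scale

Bounds (1) and (3) use the covering number at a single scale. Suppose instead that $\mathcal N_\epsilon\le(C_{\mathcal X}/\epsilon)^k$ for all $\epsilon\le1$. The margin is $\Lambda(T)$-Lipschitz in the input, so (3) with $\epsilon=\rho/2$ gives the exponent $\min\{k,p\}$ in $1/\rho$.

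Appendix C gives the lower exponent $kp/(k+p)$ on such manifolds. The two exponents differ by a factor of at most two, and their ratio tends to one as $k/p\to\infty$. We do not determine the exact exponent under this stronger assumption.

We also do not show that the powers of $r$ and $L$ are optimal. The constants are large, and we make no claim that the bounds are numerically small for present-day networks.

# Appendices

## A Related works

**Robustness and coverings of the data.** Bound (1) belongs to the framework of Xu and Mannor (2012), which Sokolić et al. (2017) applied to input margins. Kawaguchi et al. (2022) make its second term data dependent, and Than et al. (2024) localize its first term. These bounds need many training examples to share cells. The term $K_p$ does not.

**Norms and singular values.** The bound of Bartlett et al. (2017) uses $(2,1)$-norms. The width-free Frobenius bounds of Neyshabur et al. (2015), Golowich et al. (2018) and Vardi et al. (2022) need square-summable singular values, as does the recent bound in arXiv:2612.08890. None of these norms is bounded in the setting of Corollary 3.1.

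Suzuki et al. (2020) study power-law decay with $a>1/2$. Pinto et al. (2024) and Ledent et al. (2025) study low rank and Schatten quasi-norms. These bounds contain the widths.

The closest result is due to Golowich et al. They show that under Schatten $p$-norm constraints with $p>2$, a bound of order $m^{-1/2}$ must contain a factor $\text{width}^{1/2-1/p}$. Corollary 3.1 identifies the rate that remains possible at unlimited width. For one hidden layer, that rate follows from truncation and the Frobenius bounds. Our contribution is to attain it for deep networks, with polynomial dependence on depth and no product of norms other than $\Lambda(T)$.

**Techniques.** Low-rank truncation is used by Golowich et al., Suzuki et al., and Magen and Shamir (2023). Covering each layer conditionally on the earlier ones follows Bartlett et al. (2017). Jacot et al. (2024) compose covers across low-dimensional bottlenecks.

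The convex sets in Appendix B are variants of deep variation balls (Neyshabur et al., 2015; E and Wojtowytsch, 2020; Nakhleh and Nowak, 2026). Lemma B.1 adapts the real interpolation method of Lions and Peetre (1964). The lower bound uses the mechanism of Vardi et al., in which a rectifier turns orthogonal sign vectors into correlated ones.

## B Proof of the upper bounds

### B.1 Gaussian widths and margin bounds

For a bounded set $\mathcal F$ of $\mathbb R^n$-valued functions on the sample, define

$$
\omega(\mathcal F)=\mathbb E\sup_{\phi\in\mathcal F}m^{-1/2}\sum_i\langle\xi_i,\phi(i)\rangle,
$$

where the $\xi_i$ are independent standard Gaussian vectors. We use the following published results, with the usual measurability conventions.

**(F1) Sudakov minoration** (Vershynin, 2018, Theorem 7.4.1). We have $\log N(\mathcal F,\tau)\le C\omega(\mathcal F)^2/\tau^2$.

**(F2) Sudakov–Fernique** (ibid., Theorem 7.2.11). A map that is 1-Lipschitz for $\|\cdot\|_S$ does not increase $\omega$.

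**(F3) Chevet** (ibid., Theorem 8.7.1). For scalar $f$, put $\Gamma f=m^{-1/2}\sum_if(i)\xi_i$ with $\xi_i\in\mathbb R^r$. Then

$$
\mathbb E\sup_{f\in\mathcal F}\|\Gamma f\|\le C\Big(\omega(\mathcal F)+\sqrt r\sup_{f\in\mathcal F}\|f\|_S\Big).
$$

**(F4) Margin bound** (Bartlett, 1998, Theorem 2, with constant labels and a shifted, rescaled class). Let $b<b'$ and $\delta<1/2$. Let $d\ge1$ bound the fat-shattering dimension of a class $\mathcal G$ at scale $(b'-b)/16$. With probability at least $1-\delta$, every $G\in\mathcal G$ satisfies

$$
\mu(G<b)\le\hat\mu(G<b')+\sqrt{\tfrac2m\big(Cd\log^2(2m)+\log(4/\delta)\big)}.
$$

**(F5) Entropy integral** (Bartlett et al., 2017, Lemma A.5, with symmetrization and McDiarmid's inequality). Suppose a $[0,1]$-valued class containing $0$ has $\log N(\cdot,t)\le H(t)$ on every sample. Fix $\alpha>0$. With probability at least $1-\eta$, its true and empirical means differ uniformly by at most

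$$
C\alpha+\frac{C}{\sqrt m}\int_\alpha^\infty\sqrt{H(t)}\,dt+\sqrt{\frac{\log(2/\eta)}{2m}}.
$$

### B.2 Proof

We first set up the proof of Lemma 3.1. By homogeneity, assume $B=1$, $\|W_l\|=1$ for $l<L$, and $\|w_y-w_{y'}\|\le1$. A network with a zero hidden matrix can be replaced by one with $W_L=0$.

For $l<L$, the SVD gives $W_l=H_lV_l+E_l$, where $V_l$ has $r$ rows and

$$
\|H_l\|,\|V_l\|\le1,\qquad\|H_l\|_F,\|V_l\|_F\le\sqrt r,\qquad\|E_l\|_{p,1}\le\frac1{8P}.
$$

Let $h_1,h_2,\dots$ be any $\mathbb R^r$-valued functions on the sample with $\|h_l\|_S\le2$. Later they will be the quantized leading coordinates. Define a modified forward pass by

$$
\tilde I_0=x,\qquad\tilde I_l=g(H_lh_l+E_l\tilde I_{l-1}).
$$

Define compact, convex, symmetric sets of scalar functions on the sample by

$$
\mathcal C_0=\{\langle v,x\rangle:\|v\|\le1\},\qquad\mathcal D_l=\{\tfrac12\langle v,h_l\rangle:\|v\|\le1\},
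$$

$$
\mathcal C_l=\frac1{4P}\operatorname{conv}\{\pm\max(f_1,\dots,f_P):f_1,\dots,f_P\in\mathcal C_{l-1}+\mathcal D_l\}.
$$

The set $\mathcal C_l$ depends on the sample and on $h_1,\dots,h_l$, but not on the weights. We claim that

$$
\omega(\mathcal C_l)\le1.\tag{4}
$$

Jensen's inequality gives $\omega(\mathcal C_0)\le1$ and $\omega(\mathcal D_l)\le1$. By induction, the set of $P$-tuples from $\mathcal C_{l-1}+\mathcal D_l$ has Gaussian width at most $2P$. By (F2), so does the set of their maxima. That set contains $0$, so including its negatives at most doubles the Gaussian width. Taking the convex hull leaves it unchanged. This proves (4).

Let $|f|_l=\inf\{c>0:f\in c\,\mathcal C_l\}$ be the gauge of $\mathcal C_l$. For a vector function $\phi$, put $[\phi]_l=(\sum_j|\phi_j|_l^2)^{1/2}$. For every matrix $U$,

$$
[U\phi]_l\le\|U\|_F[\phi]_l,\qquad[Ux]_0\le\|U\|_F.\tag{5}
$$

The first bound follows from the triangle and Cauchy–Schwarz inequalities in each row. The second follows from the definition of $\mathcal C_0$.

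**Lemma B.1.** *Let $A=4(16P^2r)^{1/p}$. For each $1\le l<L$ and $t>0$, there is a function $\phi$ with*

$$
\|\tilde I_l-\phi\|_S\le At^{1/p},\qquad[\phi]_l\le At^{1/p-1/2}.
$$

**Proof.** We induct on $l$. Given $t$, put $t'=16P^2t$. We approximate the two parts of the pre-activation separately.

*The small singular values.* Write $E_l=\sum_jc_jU_j$. Here $c_j=\sigma_j(E_l)-\sigma_{j+1}(E_l)\ge0$, and $U_j$ is the partial isometry formed from the $j$ leading pairs of singular vectors. Thus $\|U_j\|=1$ and $\|U_j\|_F=\sqrt j$.

For each $j$ there is a function $\phi^{(j)}$ with

$$
\|\tilde I_{l-1}-\phi^{(j)}\|_S\le A(jt')^{1/p},\qquad[U_j\phi^{(j)}]_{l-1}\le\sqrt j\,A(jt')^{1/p-1/2}.
$$

For $l>1$, this is the induction hypothesis at $jt'$ together with (5). For $l=1$, take $\phi^{(j)}=x$ if $jt'\le1$ and $\phi^{(j)}=0$ otherwise, and use (5), $A\ge1$ and $p\ge2$.

Both right-hand sides depend on $j$ only through the factor $j^{1/p}$. Also $\sum_jc_jj^{1/p}=\|E_l\|_{p,1}\le1/(8P)$. Hence $z=\sum_jc_jU_j\phi^{(j)}$ satisfies

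$$
\|E_l\tilde I_{l-1}-z\|_S\le\frac A{8P}(t')^{1/p},\qquad[z]_{l-1}\le\frac A{8P}(t')^{1/p-1/2}.
$$

*The large singular values.* Put $z'=H_lh_l$ if $rt'\le1$, and $z'=0$ otherwise. In both cases,

$$
\|H_lh_l-z'\|_S\le2r^{1/p}(t')^{1/p}.
$$

When $rt'\le1$, the $\mathcal D_l$-gauges of the coordinates of $z'$ have Euclidean norm at most

$$
2\|H_l\|_F\le2\sqrt r\le2r^{1/p}(t')^{1/p-1/2}.
$$

Otherwise these gauges are zero.

*The nonlinearity.* Let $\phi=g(z+z')$ and $A'=2r^{1/p}+A/(8P)$. Since $g$ is 1-Lipschitz,

$$
\|\tilde I_l-\phi\|_S\le A'(t')^{1/p}=(4P)^{2/p}A'\,t^{1/p}.
$$

The $(\mathcal C_{l-1}+\mathcal D_l)$-gauges of the coordinates of $z+z'$ have Euclidean norm at most $A'(t')^{1/p-1/2}$. The maximum over a window has $\mathcal C_l$-gauge at most $4P$ times the largest of these gauges in that window. The windows are disjoint, so

$$
[\phi]_l\le4PA'(t')^{1/p-1/2}=(4P)^{2/p}A'\,t^{1/p-1/2}.
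$$

Finally, $(4P)^{2/p}\cdot2r^{1/p}=A/2$ and $(4P)^{2/p}A/(8P)\le A/2$. Hence $(4P)^{2/p}A'\le A$. ∎

**Proof of Lemma 3.1.** All margins lie in $[-1,1]$, so we may assume $\alpha\le1$. Put

$$
\tau=\frac{\alpha}{3L},\qquad c=\tau(A/\tau)^{p/2}.
$$

Lemma B.1 with $t=(\tau/A)^p$ gives, for $1\le l<L$, a function $\phi^l$ with

$$
\|\tilde I_l-\phi^l\|_S\le\tau,\qquad[\phi^l]_l\le c.\tag{6}
$$

Set $\phi^0=x$.

*Step 1: a net for each layer.* Let $V$ range over matrices with $r$ rows, any number of columns, and $\|V\|_F\le\sqrt r$. Define

$$
\mathcal F_0=\{Vx\},\qquad\mathcal F_l=\{V\phi:\|\phi\|_S\le2,\ [\phi]_l\le c\}\quad(l\ge1).
$$

Cauchy–Schwarz gives $\omega(\mathcal F_0)\le r$. For $l\ge1$, let

$$
Q=\sup\{\|\Gamma f\|:f\in\mathcal C_l,\ \|f\|_S\le r^{-1/2}\}.
$$

By (4) and (F3), $\mathbb EQ\le C$. By homogeneity, $\|\Gamma f\|\le Q(|f|_l+\sqrt r\|f\|_S)$ whenever $|f|_l$ is finite. Writing $v_j$ for the columns of $V$, we obtain

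$$
m^{-1/2}\sum_i\langle\xi_i,V\phi(i)\rangle=\sum_j\langle v_j,\Gamma\phi_j\rangle\le Q\,\|V\|_F\big([\phi]_l+\sqrt r\|\phi\|_S\big).
$$

Thus $\omega(\mathcal F_l)\le C(\sqrt r\,c+r)$. By (F1), every $\mathcal F_l$ has a $\tau$-net whose log-cardinality is at most

$$
C\big(r(A/\tau)^p+r^2/\tau^2\big)\le CP^2r^2(4/\tau)^p.\tag{7}
$$

Fix one such net for each sequence $(h_1,\dots,h_l)$.

*Step 2: encoding a network.* For $l=1,\dots,L-1$ in turn, choose $h_l$ from the net of $\mathcal F_{l-1}$ within distance $\tau$ of $V_l\phi^{l-1}$. We show by induction that this choice is possible, and that

$$
\|h_l\|_S\le2,\qquad\|\tilde I_l-I_l\|_S\le2l\tau.\tag{8}
$$

We have $\|I_{l-1}\|_S\le1$. By (6) and the induction hypothesis, $\|\phi^{l-1}\|_S\le1+(2l-1)\tau\le2$. So $V_l\phi^{l-1}\in\mathcal F_{l-1}$, and the net point $h_l$ exists. It satisfies $\|h_l\|_S\le1+2l\tau\le2$ and $\|h_l-V_l\tilde I_{l-1}\|_S\le2\tau$. Moreover,

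$$
H_lh_l+E_l\tilde I_{l-1}=W_l\tilde I_{l-1}+H_l(h_l-V_l\tilde I_{l-1}).
$$

Since $W_l$, $H_l$ and $g$ are 1-Lipschitz, (8) follows.

*Step 3: the output.* Let $V_L$ have rows $w_y-w_1$, padded with zeros to $r$ rows. Then $\|V_L\|_F\le\sqrt r$, and subtracting $w_1$ changes no margin. As above, $V_L\phi^{L-1}\in\mathcal F_{L-1}$. Choose a net point $h_L$ within distance $\tau$ of it, and read its first $|\mathcal Y|$ coordinates as scores.

The map $I\mapsto\min_{y'\ne y}\langle w_y-w_{y'},I\rangle$ is 1-Lipschitz, and $\mathcal M(\cdot,y)$ is 2-Lipschitz. Therefore

$$
\|\mathcal M(Tx,y)-\mathcal M(h_L,y)\|_S\le\|I_{L-1}-\phi^{L-1}\|_S+2\tau\le(2L+1)\tau\le\alpha.
$$

The logarithm of the number of sequences $(h_1,\dots,h_L)$ is at most $L$ times (7). Since $4/\tau=12L/\alpha$, the lemma follows. ∎

**Proof of Theorem 3.1.** Let $\zeta=\max\{0,1-(1-\theta)u/\gamma\}$, and let $\hat e$ be the fraction of training examples with negative margin. Then $\hat e\le R_m\le\hat e+\zeta$. To obtain $\mathrm{GE}\le\zeta+\Delta$, it therefore suffices to show

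$$
\hat e-\Delta\le R\le\hat e+\zeta+\Delta.\tag{9}
$$

We prove (9) for each term of the minimum in (3), each with failure probability at most $\eta/2$.

*The covering term.* This is the argument of Xu and Mannor. Fix a partition as in Definition 1. The $2^{\mathcal N_\epsilon}$ unions of cells are closed under complementation. By Hoeffding's inequality, with probability at least $1-\eta/2$, every such union $U$ satisfies

$$
|\mu(U)-\hat\mu(U)|\le\sqrt{\frac{\mathcal N_\epsilon\log2+\log(2/\eta)}{2m}}\le\sqrt{\frac{2\mathcal N_\epsilon\log2+2\log(1/\eta)}{m}}.
$$

Let $U_+$ and $U_-$ be the unions of the cells containing a training example of positive and negative margin, respectively. By robustness, they are disjoint, the loss is at most $\zeta$ on $U_+$, and the loss is 1 on $U_-$. Hence $\mu(U_-)\le R\le\zeta+\mu(U_+^c)$. Since $\hat\mu(U_-)=\hat\mu(U_+^c)=\hat e$, (9) follows.

*The spectral term.* Suppose $\mathcal G_{p,r}$ shatters $d$ points at scale $\alpha$. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ sign patterns at pairwise Hamming distance at least $d/4$. The corresponding functions are $\alpha$-separated in $\|\cdot\|_S$. Lemma 3.1 at scale $\alpha/3$ gives

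$$
d\le CP^2r^2L\,(36LB/\alpha)^p.\tag{10}
$$

Next we discretize the parameters. For integers $i,j\ge0$, $j'\ge1$ and $r\ge|\mathcal Y|$, put

$$
\rho=2^{-j}B,\quad\theta'=2^{-j'},\quad D=\frac{LB}{\theta'\rho},\quad n=\lceil\log_2D\rceil,\quad p'=2+\frac in.
$$

Apply (F4) twice, each time with $\delta=\eta\,2^{-(i+j+j'+r+3)}$:

- to $\mathcal G_{p',r}$, with $(b,b')=((1-\theta')\rho,\ \rho)$;
- to $-\mathcal G_{p',r}$, with $(b,b')=(0,\ \theta'\rho)$.

The failure probabilities sum to at most $\eta/2$. Also $i+j+j'\le p'n\le CD^{p'}$. By (10), each deviation is at most

$$
\Delta=\sqrt{\tfrac2m\big(P^2r^2L\,(CD)^{p'}\log^2(2m)+\log(1/\eta)\big)}.
$$

Now let $T$, $u$, $p$ and $\theta>0$ be given, and take $r=r_p(T)$. Note that $u/\Lambda(T)\le B$. Round $u/\Lambda(T)$ and $\theta$ down to grid values $\rho$ and $\theta'$, and then round $p$ up to $p'$. We have

$$
r_{p'}(T)\le r,\qquad D\le\frac{4LB\Lambda(T)}{\theta u},\qquad(CD)^{p'}\le2C(CD)^p.
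$$

So $\Delta\le\sqrt{(2K_p+2\log(1/\eta))/m}$ when $C_0$ is large enough.

The function $G=\rho\,\mathcal M(Tx,y)/u$ belongs to $\mathcal G_{p',r}$, and $|G|\ge\rho$ on the sample. Hence

$$
R\le\zeta+\mu\big(G<(1-\theta')\rho\big)\le\zeta+\hat\mu(G<\rho)+\Delta=\zeta+\hat e+\Delta,
$$

$$
R\ge1-\mu(-G<0)\ge1-\hat\mu(-G<\theta'\rho)-\Delta=\hat e-\Delta.
$$

This is (9). ∎

**Proof of Theorem 3.2.** The function $G=\rho\,\mathcal M(Tx,y)/\gamma$ belongs to $\mathcal G_{p,r}$. One minus the ramp loss equals $G/\rho$ clipped to $[0,1]$. By Lemma 3.1, the class of these functions has entropy at most $H_0t^{-p}$ at scale $t$, where

$$
H_0=CP^2r^2L\,(12LB/\rho)^p.
$$

Apply (F5) with $\alpha=(H_0/m)^{1/p}$. Since

$$
m^{-1/2}\int_\alpha^\infty\sqrt{H_0}\,t^{-p/2}\,dt=\frac{2\alpha}{p-2},
$$

the stated bound follows. ∎

## C Proof of the lower bounds

**The networks.** Fix $N\ge1$ and $0<\sigma\le1$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Let $n>N$ be a power of two. The non-constant columns of the Sylvester–Hadamard matrix provide orthonormal vectors $q_1,\dots,q_N\in\{\pm n^{-1/2}\}^n$, each with exactly $n/2$ positive entries.

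Given a labelling $b\in\{1,2\}^N$, define $T_b$ as follows.

- The first layer has two blocks of $n$ neurons and one extra neuron.
- $W_1$ maps $e_0$ to the unit vector of the extra neuron. For $i\ge1$, it maps $e_i$ to $\sigma q_i$ placed in block $b_i$.
- $W_2$ has two rows. Row $y$ sums block $y$ with weights $n^{-1/2}$ and ignores all other neurons.
- Any later matrices are $2\times2$ identities.

The singular values of $W_1$ are 1 and $N$ copies of $\sigma$. Thus $\Lambda(T_b)=\sqrt2$, and $r_p(T_b)=2$ whenever $\sigma N^{1/p}\le1/16$.

At $e_i$, class $b_i$ has score $\sigma/2$ and the other class has score $0$. The margin is $\sqrt2\sigma$-Lipschitz because the extra neuron is ignored. It therefore keeps its sign, and has absolute value at least $\sigma/4$, within distance $1/6$ of each $e_i$.

**The gap.** Let $\mathcal X=\{e_1,\dots,e_N\}$, and let $\mu$ be uniform on $\mathcal X\times\{1,2\}$. Then $\mathcal N_\epsilon=2N$ for $\epsilon\le1/6$. The training rule outputs $T_b$, where $b_i$ is a majority label at $e_i$.

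Let $J_i$ be the difference between the two label counts at $e_i$. The population accuracy is $1/2$, and the training accuracy is $\frac12+\frac1{2m}\sum_i|J_i|$. With $\lambda=m/N$, we have $\mathbb EJ_i^2=\lambda$ and $\mathbb EJ_i^4\le\lambda+3\lambda^2$. Hölder's inequality gives

$$
\mathbb E|J_i|\ge\frac{(\mathbb EJ_i^2)^{3/2}}{(\mathbb EJ_i^4)^{1/2}}\ge\frac{\lambda}{\sqrt{1+3\lambda}}.
$$

The loss is 1 on misclassified examples and $1-\min\{1,\sigma/(2\gamma)\}$ on the others. Therefore

$$
\mathbb E\,\mathrm{GE}(l_\gamma\circ T_b)\ge\frac14\min\Big\{1,\frac\sigma{2\gamma}\Big\}\min\Big\{1,\sqrt{\frac Nm}\Big\}.\tag{11}
$$

**Proof of Theorem 4.1.** For (i), take $\sigma=6\rho$. Then $\sigma N^{1/p}\le1/16$ and $u=\sqrt2\rho\le\sigma/4$, so (11) gives the claim. For (ii), take $N=m$, $\sigma=m^{-1/p}/16$ and $\gamma=\sqrt2\rho$ in (11), and use $32\sqrt2<46$. ∎

**Proof of Corollary 3.1.** Fix $p>1/a$. By (2), $r_p(T)$ is bounded independently of $m$. Integrating the tail bound of Theorem 3.2 gives the upper bound $m^{-1/p+o(1)}$. This holds for every $p>1/a$, which gives $m^{-a+o(1)}$.

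For the lower bound, take $N=m$, $\sigma=(m+1)^{-a}$ and $\gamma=\sqrt2\rho$ in (11). The matrix $W_1$ satisfies the decay condition by the choice of $\sigma$. The later matrices have rank two and satisfy it because $s\ge2$. ∎

**The manifolds of Section 4.2.** Divide $[0,1]^k$ into $N=h^{-k}$ cubes of side $h$, with centres $t_i$. Fix a smooth function $\chi$ with values in $[0,1]$, with $\chi(0)=1$ and support in $(-1/2,1/2)^k$. Consider the map

$$
t\longmapsto\Big(t,\ h\chi\big(\tfrac{t-t_1}h\big),\dots,h\chi\big(\tfrac{t-t_N}h\big)\Big).
$$

Its Lipschitz constant and the radius of its image are bounded independently of $N$. The image is thus a $k$-dimensional manifold with covering numbers at most $(C_{\mathcal X}/\epsilon)^k$ for all $\epsilon\le1$, where $C_{\mathcal X}$ depends only on $k$.

Use the last $N$ coordinates as $e_1,\dots,e_N$ and one coordinate of $t$ as $e_0$, and give the remaining coordinates zero weight. With $\sigma=N^{-1/p}/16$, the networks $T_b$ realize every labelling of the $N$ image points of the centres, with margin $h\sigma/2$. Their normalized margin is $\rho\asymp N^{-1/k-1/p}$. The argument for (11) then gives a constant expected GE for $\gamma\le h\sigma/2$ whenever $m\le N\asymp\rho^{-kp/(k+p)}$.
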